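# Optimal multi-pass streaming algorithms for balancing gain and cost with a cardinality constraint on the integer lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of $g-c$ under a cardinality constraint $k$ on the integer lattice, where $g$ is monotone and $\alpha$-weakly submodular and $c$ is nonnegative and linear. For every number $p$ of passes, we give a streaming algorithm with memory nearly linear in $k$ whose bicriteria ratio is $\big(1-(1+\alpha r/p)^{-p}-\varepsilon,\ r\big)$ for all $0<r\le 1$ at once. With memory polynomial in $k$, we obtain the same ratio for lattice submodular gains without diminishing returns. A lower bound on the number of stored elements shows that the ratio is optimal for every $p$, $\alpha$ and $r$.

**Keywords:** Integer lattice; Streaming algorithm; Bicriteria ratio; Weak submodularity; Lower bound

## 1. Introduction

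A firm that forms a team gains from the skills of its members and pays for each of them. Nikolakaki et al. [9] modelled this as maximizing $g-c$, with $g$ monotone submodular and $c$ linear. Since the objective can be negative, one asks for a *bicriteria ratio* $(\omega,r)$: the output should have value at least $\omega g(x^*)-rc(x^*)$, where $x^*$ is optimal. Offline, Sviridenko et al. [12] and Feldman [2] obtained essentially $(1-e^{-1},1)$. In one pass, Nikolakaki et al. [9] and Kazemi et al. [7] obtained $(\frac{3-\sqrt5}{2}-\varepsilon,1)$, where $\frac{3-\sqrt5}{2}\approx0.382$. For general $r$, the coefficient in [7] is $(2r+1-\sqrt{4r^2+1})/2$. We know of no better one-pass guarantees in the literature.

When several workers of one kind can be hired, a solution is a vector on the integer lattice. Soma and Yoshida [11] treated DR-submodular and lattice submodular gains offline, and Zhang et al. [14] studied lattice submodular gains in streams, both without costs. Kuhnle et al. [8] treated non-submodular gains on the lattice through the diminishing-return ratio $\alpha$. For set functions, the offline algorithm of Harshaw et al. [5] has ratio $(1-e^{-\alpha},1)$.

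More is known for submodular set functions without costs. Norouzi-Fard et al. [10] achieved $1-(p/(p+1))^p$ in $p$ passes, and Feldman et al. [3] proved that $1/2$ is optimal for one pass. Recently Hajiaghayi et al. [4] achieved $1/2-\varepsilon$ in one pass under a knapsack constraint. They also showed that $p$ passes cannot reach $1-1/e-1/(20000p)$ with few bits of memory and polynomially many queries.

We consider the problem

$$\text{maximize } g(x)-c(x)\qquad\text{s.t. } x\in\mathbb N^E,\quad x\le b,\quad x(E)\le k. \tag{1}$$

Tan [13] gave one-pass algorithms for (1). Their ratios involve two parameters $\mu,\nu\in[0,1]$ that depend on the output. In the worst case $\mu=1$, $\nu=0$, they are $(\frac{3-\sqrt5}{2},1)$ for DR-submodular gains and $(\frac{\alpha}{2+\alpha},\frac{1+\alpha}{2+\alpha})$ for $\alpha$-weakly submodular gains.

We determine the optimal ratio for every number of passes. Put

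$$A(\rho)=1-\Big(1+\frac{\rho}{p}\Big)^{-p}.$$

- **Theorem 1** gives the ratio $(A(\alpha r)-\varepsilon,r)$ for all $r\le 1$, without knowledge of $\alpha$ or $r$. The memory is $k\cdot\mathrm{poly}(p/\varepsilon)$ up to logarithmic factors.
- **Theorem 2** gives the same ratio for a larger class, which contains all monotone lattice submodular gains.
- **Theorem 3** shows that exceeding $A(\alpha\min\{r,1\})$ by a constant requires storing $n^{\Omega(1)}$ of the $n$ elements, even for constant $k$.

For $p=1$, the ratio $(\frac{\alpha r}{1+\alpha r}-\varepsilon,r)$ improves both worst-case bounds of [13]. For $\alpha=r=1$, one, two and three passes give the coefficients $1/2$, $5/9$ and $37/64$.

A threshold algorithm loses value when it spends the wrong share of its budget. The share spent is not continuous in the threshold, so trying many thresholds does not repair this. Our main device is to maintain *distributions* over solutions and to mix neighbouring distributions, so that each keeps a prescribed size.

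Section 2 contains the definitions and two common lemmas. Section 3 presents the algorithms and the lower bound, and Section 4 concludes.

## 2. Preliminaries

Let $|E|=n$, let $\chi_e$ be the unit vector of $e$, and assume $b(e)\ge1$. We write $x(E)=\sum_e x(e)$ and $g(z\mid x)=g(x+z)-g(x)$. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The gain $g$ is monotone with $g(0)=0$, and $c$ is nonnegative and linear. We extend $g$ to $\mathbb N^E$ by $g(x)=g(x\wedge b)$. A *piece* is a vector $z=j\chi_e\le b$ with $j\ge1$, and its size is $|z|=j$. Let $0<\alpha\le1$.

**Definition 1** ([8, 13]). The function $g$ is *$\alpha$-weakly submodular* if $\alpha g(\chi_e\mid x')\le g(\chi_e\mid x)$ for all $e$ and $x\le x'$. The case $\alpha=1$ is DR-submodularity.

**Definition 2.** The function $g$ is *$\alpha$-weakly lattice submodular* if, for all pieces $z$ and all $x\le x'$,
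$$\alpha\,[g(x'\vee z)-g(x')]\le g(x\vee z)-g(x).$$

Definition 1 implies Definition 2, by adding units one at a time. A monotone lattice submodular function satisfies Definition 2 with $\alpha=1$, since
$$g(x\vee z)+g(x')\ge g(x'\vee z)+g((x\vee z)\wedge x')\ge g(x'\vee z)+g(x).$$
Both classes are closed under $g\mapsto\min\{g,V\}$, which turns an increment $d$ at $x$ into $\min\{d,(V-g(x))_+\}$.

A streaming algorithm may query and output only vectors supported on the elements it holds, including the current one. A discarded element is regained only when it arrives again. Our upper bounds count stored elements and numbers. The lower bound counts only elements, and allows unlimited side information and queries.

Throughout, $0<\varepsilon<1$ and $\delta=1/\lceil 50p/\varepsilon\rceil$. The function $A$ is increasing and concave, with $A(0)=0$ and $A'(0)=1$. The first lemma adapts the distorted objective of [2, 5].

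**Lemma 1.** *Let $\theta>0$, $a_l=(1+\alpha\theta)^{l-p}$ and $G_0=C_0=0$. Suppose that for $l=1,\dots,p$,*
$$a_{l-1}(G_l-G_{l-1})-(C_l-C_{l-1})\ge\theta\big[\alpha a_{l-1}(g(y)-G_l)-c(y)\big]-\xi. \tag{2}$$
*Then $G_p-C_p\ge A(\alpha p\theta)g(y)-p\theta c(y)-p\xi$.*

*Proof.* Inequality (2) is equivalent to
$$a_lG_l-C_l\ge a_{l-1}G_{l-1}-C_{l-1}+(a_l-a_{l-1})g(y)-\theta c(y)-\xi.$$
Sum over $l$. ∎

Let $M$ be the largest value of $g(z)-c(z)$, where $z$ ranges over $0$ and the unit vectors in Section 3.1, and over $0$ and the feasible pieces in Section 3.2. Both algorithms keep a maximizer as a candidate output.

**Lemma 2.** *Let $y\le b$ and $r\,y(E)\le k$, with $y$ feasible in the setting of Section 3.2. If $(A(\alpha r)-\varepsilon)g(y)-rc(y)>M$, then some power of two $V\in[M,kM/\delta]$ satisfies $g(y)\le V\le2g(y)$.*

*Proof.* Clearly $g(y)>M$. Splitting $y$ into units or pieces gives $\alpha g(y)\le c(y)+y(E)M$. Since $A(\alpha r)\le\alpha r$, we get $\varepsilon g(y)<r(\alpha g(y)-c(y))\le kM$. Hence $2g(y)\le kM/\delta$. ∎

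We run one copy of each algorithm for every power of two $V\in[M,kM/\delta]$, by the method of [1]. Let $M'$ be the running value of $M$ in the first pass, including the current element. We will check that a copy does nothing while $V>kM'/\delta$. It can therefore be started when $V\le kM'/\delta$ first holds, and dropped when $V<M'$. Only $O(\log(k/\delta))$ guesses are alive at a time.

Inside a copy we replace $g$ by $\min\{g,V\}$. For the guess of Lemma 2, this leaves $g(y)$ unchanged.

## 3. Bicriteria Streaming Algorithms

Symbols introduced in a subsection are local to it.

### 3.1. Maximizing $g-c$ for a weakly submodular gain

Let $g$ satisfy Definition 1. Put
$$m=\delta^{-4},\quad \eta=\delta^{10},\quad L=\lceil\log_2(1/\eta)\rceil,\quad R=\Big\lceil\frac{pm}{\delta k}\Big\rceil,\quad s=\frac{Rk}{p},$$
$$B=\Big\lfloor\frac{s}{(1+3\delta)m}\Big\rfloor,\quad D=mB,\quad \sigma=\frac{\delta V}{D},\quad T=\frac{V}{\delta D}.$$
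As $s\ge m/\delta$, we have $B\ge1$ and $(1-4\delta)s\le D\le s/(1+3\delta)$.

A partial solution is a word $w$ over $E$. Cut $w$ into consecutive groups of $R$ positions, padding the last group with blanks. Choose one position of each group uniformly and independently, and let $X(w)$ be the sum of the unit vectors of the chosen letters. Put
$$G(w)=\mathbb E\,g(X(w)),\qquad C(w)=\mathbb E\,c(X(w)).$$
The cost $C$ is additive over letters. If $|w|\le Rk$, then $X(w)\wedge b$ is always feasible. For large $k$ we have $R=1$, and a word is simply a lattice vector. If $w^-$ consists of the complete groups of $w$, then
$$G(we)-G(w)=\tfrac1R\,\mathbb E\,g(\chi_e\mid X(w^-)). \tag{3}$$

**Algorithm 1** (main algorithm). For every guess $V$ and every $\rho$ with $A(\rho)\in\{\delta,2\delta,\dots,1-\delta\}$, do the following in parallel.

1. Let $w$ be empty and $a_l=(1+\rho/p)^{l-p}$.
2. In pass $l=1,\dots,p$, run Algorithm 2 with $w$ and $a=a_{l-1}$. In the support of the returned distribution, choose $v$ maximizing $a_lG(wv)-C(wv)$, and set $w\leftarrow wv$.
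3. Draw the candidate $X(w)\wedge b$.

Return the best candidate.

For one pass, write $h(v)=a[G(wv)-G(w)]-C(v)$. The pass maintains *runs* $j=0,\dots,m$. Run $j$ has a distribution $\pi_j$ over words, a threshold $\tau_j$ and a counter $u_j$. Appending to a run means appending to every word in its support.

**Algorithm 2** (one pass). Initially every $\pi_j$ is concentrated on the empty word, every $u_j$ is $0$, $\tau_0=T$, and $\tau_j=0$ for $j\ge1$. For each arriving element $e$:

1. Append $\mathrm{BS}(0,e,\delta D+1)$ copies of $e$ to run $0$. The counter $u_0$ stays $0$.
2. For $j=1,\dots,m$ in this order, repeat the following at most $L$ times.
   - Let $\ell=\mathrm{BS}(j,e,B-u_j)$. Append $e^\ell$ to run $j$ and add $\ell$ to $u_j$. If $u_j<B$, go to the next $j$.
   - *Mix.* With $q=B/(2B-u_{j-1})$, set $(\pi_j,\tau_j)\leftarrow(1-q)(\pi_j,\tau_j)+q(\pi_{j-1},\tau_{j-1})$ and $u_j\leftarrow0$.
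   - *Trim.* In $\pi_j$, replace each word longer than $jB+2\delta D$ by the empty word.
   - *Thin.* Replace $\pi_j$ by the empirical distribution of $N$ independent samples from it.

At the end of the pass, return $\pi_m$.

**Algorithm 3** ($\mathrm{BS}(j,e,\bar\ell)$, the pivot search of [8]). Let
$$\varphi(\ell)=\mathbb E_{v\sim\pi_j}[h(ve^\ell)-h(v)]-\ell(\tau_j+\sigma).$$
If $\varphi(1)<0$, return $0$. Otherwise, if $\varphi(\bar\ell)\ge0$, return $\bar\ell$. Otherwise bisect, keeping $\varphi\ge0$ at the left end and $\varphi<0$ at the right end, and return $\ell$ with $\varphi(\ell)\ge0>\varphi(\ell+1)$.

If $R=1$, or a word has at most one letter, $G$ is computed exactly. Otherwise it is estimated by sampling, once per word in each call. The *deterministic version* computes $G$ by enumeration and takes the best outcome of $X(w)$ in Step 3. It thins by replacing each word of probability below $2^{-2m/\eta}$ by the empty word.

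Until the proof of Theorem 1, assume that all estimates have error at most $\sigma/2$. The value $\ell$ returned by Algorithm 3 then satisfies
$$\mathbb E_{\pi_j}[h(ve^\ell)-h(v)]\ge\ell\tau_j, \tag{4}$$
$$\mathbb E_{\pi_j}[h(ve^{\ell+1})-h(ve^\ell)]\le\tau_j+2\sigma\quad\text{if }\ell<\bar\ell. \tag{5}$$
By (4), the single word $v$ of run $0$ has $T|v|\le h(v)\le V$. So $|v|\le\delta D$, and (5) always applies to run $0$. (A copy is abandoned if bad estimates make this word longer.) At every mixing,
$$q\ge\tfrac12,\qquad(1-q)B=q(B-u_{j-1}). \tag{6}$$

Fix $y\le b$ with $g(y)\le V$. Let $e_1,\dots,e_n$ be the order of the pass, and let $y_t$ be the restriction of $y$ to $e_1,\dots,e_t$. For the analysis, define
$$Z_t(v)=\sup_{v'}\mathbb E\,g(y_t\mid X(wvv'))\in[0,V],\qquad \psi_j(v)=e^{\lambda(|v|-\delta D-jB)},$$
where $v'$ ranges over all words and $\lambda=(7+\ln(1/\eta))/(\delta D)$. Since $\delta\le1/50$, we have $7+\ln(1/\eta)\le1/\delta$, and so $\lambda B\le m^{-1/2}$.

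Call a thinning of run $j$ at $e_t$ *accurate* if it changes the mean of $h$ by at most $4m\eta V$, changes the means of $Z_{t-1}$ and $Z_t$ by at most $\eta V$, and raises the mean of $\psi_j$ by at most $1/m$.

**Lemma 3.**

1. *Every word $v$ of every run has $|v|\le s$ and $-(3m+1)V\le h(v)\le V$.*
2. *A deterministic thinning is accurate. Given the past, a random thinning is accurate with probability at least $1-8\exp(-2N\delta^{32})$.*
3. *If all thinnings are accurate, each trimming moves probability at most $\eta$.*

*Proof.* (1) Trimming gives $|v|\le mB+2\delta D+B\le(1+3\delta)D\le s$.

Follow the history of $v$, and split it into segments, each appended by one run with no mixing of that run in between. A segment ends when that run mixes, when the word is copied to the next run, or at the present moment. Segments of the first kind have length $B$, so there are at most $2m$ of them. There are at most $m+1$ others. By (4), the mean of $h$ over the run did not decrease while a segment was appended. As $G$ takes values in $[0,V]$, each segment costs at most $V$. Finally $0\le G(wv)-G(w)\le V$, which gives the bounds on $h$.

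(2) In the deterministic version, $\pi_j$ has entropy at most $2j$ bits. Indeed, appending, trimming and thinning apply maps to words, and a mixing leaves entropy at most $(1-q)2j+q(2j-2)+1\le2j$. So the words of probability below $2^{-2m/\eta}$ have total probability at most $\eta$. Emptying them does not raise $\psi_j$, and accuracy follows from the ranges of $h$, $Z_{t-1}$ and $Z_t$.

In the random version, Hoeffding's inequality shows that, with the stated probability, each of the four means changes by at most $\delta^{32/2}=\delta^{16}$ times the length of its range. After trimming we have $\psi_j\le e^7/\eta$, and $\delta^{16}e^7/\eta\le1/m$.

(3) Let $K_j=(1-6/m)^{-j}\in[1,e^7]$. We show that $\mathbb E_{\pi_j}\psi_j\le e^{\lambda u_j}K_j$ at all times. This holds initially, holds always for run $0$, and is preserved by appending. After a mixing, the mean of $\psi_j$ is at most
$$K_j\Big[(1-q)e^{\lambda B}+q\,e^{-\lambda(B-u_{j-1})}\Big(1-\frac6m\Big)\Big]\le K_j\Big(1+\frac1m-\frac2m\Big)\le K_j-\frac1m .$$
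Here we used (6), the bound $e^x\le1+x+x^2$ for $|x|\le1$, and $qe^{-\lambda B}\ge1/3$. Trimming does not raise the mean, and thinning adds at most $1/m$, so the invariant is preserved. A trimmed word has $\psi_j>e^7/\eta$, and Markov's inequality finishes the proof. ∎

In the next two lemmas all thinnings are assumed accurate. A trimming and a thinning together then change the mean of $h$ by at most $8m\eta V$, and the means of $Z_{t-1}$ and $Z_t$ by at most $2\eta V$.

**Lemma 4.** *At the end of the pass, $\mathbb E_{\pi_m}h\ge D\tau_m-2\delta V$.*

*Proof.* Attach to each run the law of an auxiliary pair $(\nu,\hat\tau)$. For run $0$ the pair is always $(0,T)$. For $j\ge1$ it starts as $(jB,0)$, and appending $\ell$ letters adds $\ell$ to $\nu$. A mixing combines the laws of runs $j$ and $j-1$ with weights $1-q$ and $q$. Trimming and thinning leave the law unchanged. We claim that run $j$ always satisfies
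$$\mathbb E\nu=jB+u_j,\qquad \mathbb E\hat\tau=\tau_j,\qquad \operatorname{Var}\nu\le2jB^2,\qquad \mathbb E_{\pi_j}h\ge\mathbb E[\nu\hat\tau]-16jm\eta V .$$

These hold initially, and appending preserves them by (4). At a mixing, the two means of $\nu$ are $jB+B$ and $jB-(B-u_{j-1})$. By (6), the new mean is $jB$ and the new variance is at most
$$(1-q)2jB^2+q(2j-2)B^2+B^2\le2jB^2.$$
After trimming and thinning, the error in the last inequality is at most $(16j-16q+8)m\eta V\le16jm\eta V$. This proves the claim.

Since $\hat\tau\in[0,T]$, the Cauchy–Schwarz inequality gives for run $m$
$$\mathbb E[\nu\hat\tau]\ge D\tau_m-\sqrt{2m}\,B\cdot T/2\ge D\tau_m-\delta V.$$
Finally, $16m^2\eta\le\delta$. ∎

**Lemma 5.** *At the end of the pass,*
$$\alpha a\big(g(y)-\mathbb E_{\pi_m}G(wv)-\delta V\big)\le c(y)+R\,y(E)(\tau_m+2\sigma).$$

*Proof.* Couple the random choices so that $X((wv)^-)\le X(wvv')$. Add the $y(e_t)$ copies of $e_t$ to $X(wvv')+y_{t-1}$ one at a time. Definition 1 and (3) give
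$$Z_t(v)\le Z_{t-1}(v)+\frac{R\,y(e_t)}{\alpha}\,[G(wve_t)-G(wv)]. \tag{7}$$
Put
$$d_j^t=\mathbb E_{\pi_j}Z_t-\frac{c(y_t)+R\,y_t(E)(\tau_j+2\sigma)}{\alpha a}.$$
We show by induction on $t$, and then on $j$, that $d_j^t\le5j\eta V$ once run $j$ has finished with $e_t$. Initially $d^0_j=0$.

Consider the processing of $e_t$, and let $d_j$ stand for either $d_j^{t-1}$ or $d_j^t$. Appending does not increase $d_j$, because of the supremum in the definition of $Z$. Mixing, trimming and thinning replace $d_j$ by at most
$$(1-q)d_j+q\,d_{j-1}+2\eta V. \tag{8}$$
As $q\ge1/2$, the bounds $d_j^{t-1}\le5j\eta V$ remain true throughout. There are two ways for run $j$ to finish with $e_t$.

If Algorithm 3 returns $\ell<\bar\ell$, then (5) and (7) give $d_j^t\le d_j^{t-1}\le5j\eta V$. This case includes $j=0$.

Otherwise run $j$ mixes $L$ times with run $j-1$, which has already finished with $e_t$. The excess $(d_j^t-5(j-1)\eta V)_+$ is initially at most $V$. By (8), each repetition replaces it by at most half its value plus $2\eta V$. It therefore ends at most $2^{-L}V+4\eta V\le5\eta V$.

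This completes the induction. Now take $t=n$ and $j=m$, and use $Z_n(v)\ge g(y)-G(wv)$ and $5m\eta\le\delta$. ∎

**Theorem 1.** *Let $g$ be $\alpha$-weakly submodular. Algorithm 1 makes $p$ passes and returns a feasible $x$ such that, for all $y\le b$ and $r>0$ with $r\,y(E)\le k$,*
$$\mathbb E[g(x)-c(x)]\ \ge\ \Big(1-\Big(1+\frac{\alpha r}{p}\Big)^{-p}-\varepsilon\Big)g(y)-r\,c(y). \tag{9}$$
*In particular, (9) holds for $y=x^*$ and every $r\le1$. Given $n$, the algorithm uses memory $\mathrm{poly}(p/\varepsilon)\,k\log^2(2nk)$ and $\mathrm{poly}(p/\varepsilon)\log^3(2nk)$ queries per element. The deterministic version satisfies (9) with memory $2^{\mathrm{poly}(p/\varepsilon)}k\log(2k)$ and $2^{\mathrm{poly}(p/\varepsilon)}\log^2(2k)$ queries per element.*

*Proof.* The final word has at most $ps=Rk$ letters, so $x$ is feasible. We may assume that the right side of (9) exceeds $M$. Take $V$ from Lemma 2, and note that $A(\alpha r)>\varepsilon$.

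Let $\rho$ be the largest grid value not exceeding $(1-4\delta)\alpha r$. By concavity it exists, and $A(\rho)\ge A(\alpha r)-5\delta$. Put $\theta=\rho/(\alpha p)$. Then
$$p\theta\le r,\qquad \theta R\,y(E)\le(1-4\delta)s\le D,\qquad \theta\alpha a_{l-1}=a_l-a_{l-1}\le1.$$

Suppose that all estimates and thinnings of this copy are accurate. In each pass, Lemmas 5 and 4 give
$$\theta\big[\alpha a(g(y)-\mathbb E_{\pi_m}G(wv))-c(y)\big]\le D\tau_m+3\delta V\le\mathbb E_{\pi_m}h+5\delta V .$$
Thus (2) holds on average over $v\sim\pi_m$, with $G_l=G(wv)$, $C_l=C(wv)$ and $\xi=5\delta V$. It depends on $v$ only through $a_lG(wv)-C(wv)$, which the algorithm maximizes to within $\sigma\le\delta V$. So Lemma 1 applies with $\xi=6\delta V$, and the final word satisfies
$$G(w)-C(w)\ge\big(A(\alpha r)-5\delta-12p\delta\big)g(y)-rc(y).$$

The copy thins at most $pnmL$ times, so we take $N=O(\delta^{-32}\log(n/\delta))$. Estimates are needed only if $R>1$. In that case $s\le2m/\delta$ and $\sigma\ge\delta^6V/2$, so we use $O(\delta^{-12}\log(n/\delta))$ samples per estimate. With suitable constants, Lemma 3, Hoeffding's inequality and a union bound make everything accurate with probability at least $1-\delta$. The output always has nonnegative value, so failure costs at most $\delta g(y)$. Since $(6+12p)\delta\le\varepsilon$, (9) follows.

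There are $O(\delta^{-1}\log(k/\delta))$ copies. Each holds $O(mN)$ words of length at most $Rk\le k+pm/\delta$, and evaluates $G$ at $O(mLN\log(2Rk))$ words per element. In the deterministic version, $N$ is replaced by $2^{2m/\eta}+1$, and an evaluation takes at most $R^k\le2^{\mathrm{poly}(1/\delta)}$ queries. This gives the stated bounds. ∎

### 3.2. Streaming algorithm for a lattice submodular gain

Now $g$ satisfies only Definition 2, so a large piece may be worthless unless it is taken whole. We reserve room for the large pieces of the target, as is usual in knapsack schemes. For the small pieces we guess when price classes should be reopened, keeping account of unpaid target elements. This idea is adapted from [4, Section 14].

Let $\alpha$ and $r\le1$ be given. We may assume $r>\varepsilon$, since otherwise (9) holds for $x=0$. Put
$$\theta=r/p-\delta\ge\delta,\qquad U=\delta^{-2},\qquad W=\delta^{-5}.$$

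The algorithm has $q\le\delta^{-6}$ *slots* of positive integer sizes $s_1,\dots,s_q$, with $k_0=k-\sum_i s_i\ge0$. Each slot holds a list of at most $p$ pieces, and there is also a *light list*. Independently, each slot selects at most one piece of its list, each piece with probability $\theta$. Let $X$ be the join of the selected pieces and of the whole light list. Let $X_i$ be this join without slot $i$, and let $X_0=X$.

Put $G=\mathbb E\,g(X)$. Let $C$ be the cost of the light list plus $\theta$ times the cost of the slot lists, so that $\mathbb E\,c(X)\le C$. In pass $l$, set $a=(1+\alpha\theta)^{l-1-p}$ and
$$P_i(z)=a\,\mathbb E[g(X_i\vee z)-g(X_i)]-c(z).$$
Adding $z$ to the light list raises $aG-C$ by $P_0(z)$. Adding it to slot $i$ raises $aG-C$ by $\theta P_i(z)$.

Let $\Delta=\delta V/k_0$ and $\Delta'=\delta V/q$. The light list is omitted if $k_0=0$, and the slots are omitted if $q=0$. A *schedule* gives thresholds
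$$\tau_0\in\{\Delta,2\Delta,\dots,U\Delta\},\qquad \tau_1,\dots,\tau_q\in\{\Delta',2\Delta',\dots,V,\infty\}$$
as a function of the number of acceptances so far in the pass, with at most $\delta^{-14}$ changes.

**Algorithm 4.** For every guess $V$, every choice of slot sizes, and every choice of one schedule per pass, do the following in parallel. When $e$ arrives, test each feasible piece $z$ of $e$ in turn.

1. For each slot $i$ that has accepted nothing in this pass, add $z$ to its list if $|z|\le s_i$ and $P_i(z)\ge\tau_i$.
2. Add $z$ to the light list if $|z|\le k_0/W$ and $P_0(z)\ge\tau_0|z|$. Abandon the copy if the total size of this list exceeds $k_0$.

After $p$ passes, every outcome of $X$ is a feasible candidate. Return the best candidate.

By the pieces *of* a vector $y$ we mean the nonzero vectors $y(e)\chi_e$.

**Lemma 6.** *For every feasible $y$ there is $y'\le y$ with $\alpha(g(y)-g(y'))\le\delta g(y)$, whose pieces can be divided into heavy pieces $o_1,\dots,o_q$, with $q\le\delta^{-6}$, and light pieces. With $k_0=k-\sum_i|o_i|$, each light piece has size at most $k_0/W$, and their total size is at most $k_0$.*

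*Proof.* If $y$ has at most $\delta^{-6}$ pieces, make all of them heavy. Otherwise sort the pieces by decreasing size, and cut the first $\delta^{-6}$ into $1/\delta$ consecutive groups of $W$ pieces, with sums $Y_1,\dots,Y_{1/\delta}$. Applying Definition 2 to one piece at a time gives
$$\alpha[g(y)-g(y-Y_i)]\le g(Y_1+\dots+Y_i)-g(Y_1+\dots+Y_{i-1}).$$
For some $i$, the right side is at most $\delta g(y)$. Let $y'=y-Y_i$, and call the pieces before this group heavy and those after it light. The $W$ deleted pieces have total size at most $k_0$, and each is at least as large as every light piece. ∎

**Lemma 7.** *Take $s_i=|o_i|$, and ignore the rule for abandoning a copy. From any state at the start of a pass, some schedule adds size at most $(\theta+\delta)k_0$ to the light list and raises $aG-C$ by at least*
$$\theta\big[\alpha a(g(y')-G)-c(y')-3\delta V\big],$$
*where $G$ is the value at the end of the pass.*

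*Proof.* We construct the schedule with knowledge of $y'$. For a piece $o$ of $y'$, let its *price* $P(o)$ be the least value that $P_i(o)$ has had during the pass. Here $i$ is its slot if $o$ is heavy, and $i=0$ if it is light. The price of a light piece is frozen just after its own test in Step 2, taking its possible acceptance into account.

Every earlier $X_i$ can be coupled to lie below the final $X$. Hence Definition 2 gives, for the final prices,
$$\alpha a(g(y')-G)-c(y')\le\sum_oP(o). \tag{10}$$

*Heavy pieces.* Let $\tau_i$ be $P(o_i)$ rounded down to a multiple of $\Delta'$, or $\infty$ if $P(o_i)<\Delta'$. It changes at most $q/\delta$ times. If slot $i$ accepts a piece, it gains at least $\theta(P(o_i)-\Delta')$, because prices only fall. If it accepts nothing, then $o_i$ itself failed the test, so $P(o_i)<\Delta'$. The slots therefore gain at least $\theta(\sum_iP(o_i)-\delta V)$.

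*Light pieces.* The *level* of a light piece $o$ is the largest $u\in\{0,\dots,U\}$ with $u\Delta|o|\le\max\{P(o),0\}$. Levels only fall. Each light piece carries a *debt*, initially $|o|$. Put $\beta=k_0/U^2$.

Level $U$ is always open and level $0$ is always closed. Any other level starts closed, opens whenever the total debt of its pieces is at least $2\beta$, and closes whenever this debt is below $\beta$. Let $\tau_0=u\Delta$, where $u$ is the lowest open level. When a piece $z$ is accepted with $u<U$, cancel $|z|/\theta$ units of debt in level $u$, and then update the prices and levels. This is possible because $|z|/\theta\le k_0/(W\delta)=\beta$.

All changes occur at acceptances. Each opening of a level requires an inflow of debt at least $\beta$, and a piece enters a level at most once. So each level opens at most $U^2$ times. The schedule has at most $2U^3+q^2/\delta\le\delta^{-14}$ changes in all.

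The pieces accepted with $u<U$ have total size at most $\theta k_0$, since the total debt is at most $k_0$. Those accepted with $u=U$ have total size at most $V/(U\Delta)=\delta k_0$, since $aG-C$ never falls during the pass and rises by at most $V$.

A light piece of $y'$ that passes its own test ends at level $0$. One that fails is frozen in a level that is closed at that moment. So no piece ends at level $U$. For $1\le u<U$, considering the last piece frozen at level $u$ shows that the final debt of this level is below $2\beta$.

Let $F$ be the gain from the light list. Each unit of debt cancelled at level $u$ comes with gain at least $\theta u\Delta$. Writing $u(o)$ for the final levels, we obtain
$$\sum_{o\text{ light}}P(o)\le\sum_{o\text{ light}}(u(o)+1)\Delta|o|\le\frac F\theta+\sum_{u<U}2\beta u\Delta+\Delta k_0\le\frac F\theta+2\delta V.$$
Adding the heavy and light gains and using (10) proves the lemma. ∎

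**Theorem 2.** *Let $g$ be $\alpha$-weakly lattice submodular and let $0<r\le1$. Algorithm 4 is deterministic, makes $p$ passes, and returns a feasible $x$ satisfying (9) for every feasible $y$. Its memory and its number of queries per element are $(2k)^{\mathrm{poly}(p/\varepsilon)}$, independently of $n$.*

*Proof.* As before, we may take $V$ from Lemma 2. Take the slot sizes and schedules from Lemmas 6 and 7. The light list has total size at most $p(\theta+\delta)k_0\le k_0$, so this copy is not abandoned. By Lemma 1,
$$G-C\ge A(\alpha p\theta)g(y')-rc(y)-3\delta V.$$
We have $A(\alpha r)-p\delta\le A(\alpha p\theta)\le\alpha$. By Lemma 6, it follows that
$$G-C\ge\big(A(\alpha r)-(p+7)\delta\big)g(y)-rc(y).$$
Some outcome of $X$ has value at least $G-C$, and $(p+7)\delta\le\varepsilon$.

A live copy makes at most $k_0+q\le k$ acceptances per pass. Hence there are $(2k)^{\mathrm{poly}(1/\delta)}$ choices of slot sizes and schedules. Each expectation is a sum of at most $(p+1)^q$ terms. ∎

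It remains to justify the late start of copies described in Section 2. Suppose that $V>kM'/\delta$ and nothing has been accepted yet. In Algorithm 2 we have $h(e)\le M'/R<\sigma$, so every search returns $0$. In Algorithm 4 we have $P_i(z)\le M'$, while all thresholds are at least $\delta V/k>M'$. In both cases the copy does nothing, as required.

### 3.3. Optimality of the bicriteria ratio

We take $b(e)=1$ for all $e$ and identify vectors with sets. Hiding optimal elements among decoys until later arrivals reveal them follows [3, 6], and nested hidden choices are used against several passes in [4]. Here the decoys of successive passes are defined by the successive values of a martingale, which yields the exact constant.

Let $H$ be a large integer, and put $d=H^4$, $\gamma=1-1/H$ and $k=Hd^p$. The stream consists of blocks $i\in[d]^p$ in lexicographic order, the same in every pass. Independently in each block, choose a uniformly random chain
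$$E_1^i\supset E_2^i\supset\dots\supset E_{p+1}^i,\qquad |E_j^i|=n_j,\quad n_{p+1}=H,$$
where $E_1^i$ is the whole block. An element of block $i$ has *type* $(j,i)$ if $j$ is the largest index with $e\in E_j^i$. Types are ordered lexicographically. The set $O=\bigcup_iE_{p+1}^i$ has $k$ elements.

The gain is an expectation over a separate probability space. Let $I$ be uniform on $[d]^p$. Let $\Gamma_1,\dots,\Gamma_p$ be independent of each other and of $I$, with $\Pr[\Gamma_j=u]=\gamma^u/H$ for $u\ge0$. Put $W_j=I_j-\Gamma_j$. For $j\le p$, let $\mathcal F_{j,i}$ be generated by $I_1,\dots,I_{j-1}$, by $W_1,\dots,W_j$, and by the lexicographic minimum of $(I_1,\dots,I_j)$ and $(i_1,\dots,i_j)$. These $\sigma$-fields increase with $(j,i)$. Define
$$\lambda_{j,i}=\Pr[I=i\mid\mathcal F_{j,i}],\qquad \lambda_{p+1,i}=\mathbf 1[I=i].$$
Given a value $W_j\le i_j$ and given $I_j\ge i_j$, the probability that $I_j=u$ is proportional to $\gamma^u$ on $i_j\le u\le d$. Hence, for $j\le p$,
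$$\lambda_{j,i}=\frac{d^{\,j-p}}{H(1-\gamma^{d-i_j+1})}\;\mathbf 1\big[I_l=i_l\text{ for all }l<j,\ \ W_j\le i_j\le I_j\big]. \tag{11}$$

Write $\lambda_e=\lambda_{j,i}$ if $e$ has type $(j,i)$. Let $\phi(0)=1$ and $\phi(u)=1-(u-1+\alpha)/H$ for $1\le u\le H$. Set
$$g(S)=\mathbb E\Big[1-\phi\big(|S\cap E_{p+1}^I|\big)\,\Pi_S\Big],\qquad \Pi_S=\prod_{e\in S\setminus O}\Big(1-\frac{\alpha\lambda_e}{H}\Big).$$

At each sample point, the marginal of $e\notin O$ is nonnegative and nonincreasing in $S$. The marginal of $e\in O$ is $\lambda_e\Pi_S$ times $\alpha/H$ or $1/H$. So $g$ is normalized, monotone and $\alpha$-weakly submodular. Since $\mathbb E\lambda_e=d^{-p}$ and $\phi(H)\le1/H$,
$$g(S)\le|S|/k,\qquad g(O)\ge1-1/H. \tag{12}$$

**Lemma 8.** *Let $n_j=2pkQ\,n_{j+1}^2$ for $j\le p$, and let all elements have the same fixed cost. A $p$-pass algorithm holding at most $Q$ elements ends with no element of $O$, with probability at least $1-1/H$.*

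*Proof.* Fix the coins of the algorithm. Stage $(j,i)$ is the reading of block $i$ in pass $j$. Suppose that all elements of $S$ have type at most $(j,i)$. Then $\Pi_S$ is $\mathcal F_{j,i}$-measurable. For every $e\in E_j^i\setminus S$, the tower property gives
$$g(S\cup\{e\})-g(S)=\frac\alpha H\,\mathbb E[\lambda_e\Pi_S]=\frac\alpha H\,\mathbb E[\lambda_{j,i}\Pi_S]. \tag{13}$$
So in such a query, one element of $E_{j+1}^i$ acts exactly like an element of type $(j,i)$.

We expose $E_{j+1}^i$ at stage $(j,i)$. We maintain the following statement until a stage fails: at the start of stage $(j,i)$, the state of the algorithm is determined by the sets exposed earlier, and all elements it holds have type less than $(j,i)$.

Simulate the stage, answering queries as if every element of $E_j^i$ had type $(j,i)$. The simulation is determined by the sets exposed earlier. Given these sets, $E_{j+1}^i$ is a uniform $n_{j+1}$-subset of $E_j^i$. The stage *fails* if the simulation holds two elements of $E_{j+1}^i$ at once, or holds one at the end of the stage. If the stage does not fail, then by (13) the real execution equals the simulation, and the statement carries over to the next stage.

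At most $Qn_j$ pairs from $E_j^i$ are ever held together in the simulation. So the stage fails with probability at most
$$Qn_j\Big(\frac{n_{j+1}}{n_j}\Big)^2+Q\,\frac{n_{j+1}}{n_j}\le\frac1{pk}.$$
There are $pd^p=pk/H$ stages. If none fails, no element of $O$ is held at the end. ∎

**Lemma 9.** *Fix $\rho>0$ and let $H\to\infty$. There is $\kappa=\alpha A'(\rho)+o(1)$ such that all $S\subseteq E\setminus O$ satisfy*
$$g(S)\le A(\rho)-\rho A'(\rho)+o(1)+\kappa|S|/k .$$
*Neither $\kappa$ nor the error term depends on $S$, on the chains or on their sizes.*

*Proof.* Put $t=\rho/p$, $Y=\frac{\alpha}{H-1}\sum_{e\in S}\lambda_e$ and $Y_0=\frac tH\sum_j\Gamma_j$. Then $\Pi_S\ge e^{-Y}$, and concavity gives
$$1-\Pi_S\le\big(1-e^{-Y_0}-Y_0e^{-Y_0}\big)+Ye^{-Y_0}. \tag{14}$$
Summing geometric series, we find
$$\beta:=\mathbb E\,e^{-t\Gamma_j/H}=\frac1{H(1-\gamma e^{-t/H})}\to\frac1{1+t},\qquad \mathbb E\big[(\Gamma_j+1)e^{-t\Gamma_j/H}\big]=H\beta^2 .$$
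The term in parentheses in (14) is nonnegative, and its mean is
$$1-\beta^p-\rho\beta^p(\beta-1/H)\ \to\ A(\rho)-\rho A'(\rho).$$

Let $\mathcal G$ be the event that $I_j\le d-H^2$ for all $j$. Its complement has probability at most $p/H^2$, and there we use $1-\Pi_S\le1$. On $\mathcal G$, a nonzero value in (11) has $\gamma^{d-i_j+1}\le e^{-H}$. Moreover $\Pr[W_j\le i_j\le I_j\mid\Gamma_j]\le(\Gamma_j+1)/d$. By independence,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\lambda_{j,i}e^{-Y_0}\big]\le\frac{d^{\,j-p}}{H(1-e^{-H})}\cdot d^{\,1-j}\beta^{p-1}\cdot\frac{H\beta^2}{d}=\frac{\beta^{p+1}}{(1-e^{-H})\,d^{p}} .$$
Summing over $e\in S$ proves the lemma with
$$\kappa=\frac{\alpha H\beta^{p+1}}{(H-1)(1-e^{-H})},$$
because $A'(\rho)=(1+t)^{-p-1}$. ∎

**Theorem 3.** *Fix $p\ge1$, $0<\alpha\le1$, $r>0$ and $\varepsilon>0$. There is a constant $k$ for which the following holds. Every randomized $p$-pass algorithm for (1) with expected bicriteria ratio $\big(A(\alpha\min\{r,1\})+\varepsilon,\ r\big)$ on $\alpha$-weakly submodular gains must store $\Omega\big(n^{1/(2^p-1)}\big)$ elements.*

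*Proof.* Consider an algorithm holding at most $Q$ elements, and the random instance of Lemma 8.

If $r\ge1$, take $c=0$ and $\rho=\alpha$. By Lemmas 8 and 9 and $|S|\le k$, the expected value of the output is at most $A(\alpha)+o(1)$. By (12), the ratio requires at least $A(\alpha)+\varepsilon-o(1)$.

If $r<1$, take $\rho=\alpha r$ and give every element the cost $\kappa/k$. The expected value of the output is at most $A(\rho)-\rho A'(\rho)+o(1)$. On the other hand, $c(x^*)\le\kappa$, and (12) gives
$$(1-\kappa)g(x^*)\ge g(x^*)-c(x^*)\ge g(O)-c(O)\ge1-\kappa-1/H.$$
As $\kappa$ tends to $\alpha A'(\rho)<1$, we get $g(x^*)\ge1-o(1)$. So the ratio requires at least
$$A(\rho)+\varepsilon-r\kappa-o(1)=A(\rho)-\rho A'(\rho)+\varepsilon-o(1).$$

In both cases the ratio fails on some instance, once $H$ is a sufficiently large constant independent of $Q$. The instance has $d^pn_1=O(Q^{2^p-1})$ elements. It can be padded to any larger length with elements that do not affect $g$. Hence an algorithm achieving the ratio has $Q=\Omega(n^{1/(2^p-1)})$. ∎

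## 4. Conclusions

Among $p$-pass algorithms that store $n^{o(1)}$ elements for each fixed $k$, the best coefficient of the gain against the cost coefficient $r$ is
$$1-\Big(1+\frac{\alpha\min\{r,1\}}{p}\Big)^{-p},$$
up to an arbitrarily small $\varepsilon$. This holds for both $\alpha$-weakly submodular and $\alpha$-weakly lattice submodular gains. For $r=1$, the gap to the offline coefficient $1-e^{-\alpha}$ is $\alpha^2e^{-\alpha}/(2p)+O(p^{-2})$.

The polynomials in $p/\varepsilon$ have large degree, and we have not optimized them. We leave open whether the memory in Theorem 2 can be made nearly linear in $k$, and whether Theorem 3 extends to models that measure memory in bits.
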